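# On the Optimal Distortion of Message Passing Graph Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

A message passing neural network maps a graph with real node features to a vector. Ideally, distances between these vectors reflect a natural graph metric, such as the Tree Mover's Distance. Some architectures are known to be bi-Lipschitz with respect to this metric, but their distortion has not been quantified, and layer-by-layer estimates are exponential in the depth. We determine the best possible distortion up to lower-order factors: for graphs with at most $N$ nodes and edges, it is $N^{1+o(1)}$ at every depth $T\ge\log_2N$. On the negative side, every embedding into $\ell_2$ or $\ell_1$ has distortion $\Omega_\varepsilon(N^{1-\varepsilon})$, even on one bounded-degree graph with scalar features. On the positive side, a piecewise linear message passing network with a sufficiently large ReLU readout attains distortion $O(N\log^2N)$, whatever the depth and the feature dimension.

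## 1 Introduction

Message passing neural networks (MPNNs) distinguish at most the graphs that the Weisfeiler–Leman test distinguishes, and suitable MPNNs distinguish all of them [Xu et al., 2019; Morris et al., 2019]. This says nothing about how far apart the representations of two graphs are. For that one needs a metric on graphs. A standard choice is the Tree Mover's Distance (TMD) of Chuang and Jegelka [2022], which compares computation trees of depth $T$ by nested optimal matchings.

Chuang and Jegelka bound distances between MPNN outputs from above by the TMD. Böker et al. [2023] prove a topological converse for related metrics on graphs without features. Morris et al. [2024, Challenge II.1] ask for explicit bounds in both directions for graphs with features, ideally a bi-Lipschitz correspondence.

The usual architectures do not provide one. Sum pooling of neural features is not bi-Lipschitz [Amir et al., 2023], and the Hölder exponents of standard MPNNs deteriorate with depth [Davidson and Dym, 2025]. Aggregations based on sorting [Balan et al., 2022; Amir and Dym, 2025] behave better. Using them, Sverdlov et al. [2024] obtained MPNNs that are bi-Lipschitz with respect to the TMD on graphs of bounded size.

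Their theorem shows that the *distortion*, the ratio of the two Lipschitz constants, is finite, but gives no estimate of it. Polynomial estimates are known for a single sorting layer [Dym et al., 2025], but such losses multiply when layers are composed. In the other direction, the classical lower bounds for embedding transport metrics into $\ell_1$ are at most logarithmic in the number of points [Khot and Naor, 2006; Naor and Schechtman, 2007]. For $\ell_2$, the cube inequality of Enflo [1969] gives a square root. The quantitative part of the challenge therefore remains.

**Main Question:** What is the smallest distortion an MPNN can achieve with respect to the TMD, and must it keep growing with the depth?

**Main Results.** We measure a graph by its *size*, the number of nodes plus the number of edges. For graphs of size at most $N$ and any depth $T\ge\log_2N$, the optimal distortion $D$ satisfies

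$$c_\varepsilon N^{1-\varepsilon}\ \le\ D\ \le\ C\,N\log^2N\qquad\text{for every }\varepsilon>0 .$$

This holds for both the $\ell_2$ and the $\ell_1$ norm on the output. The lower bound needs a mild condition on the level weights of the TMD, which unit weights satisfy.

The lower bound applies to all embeddings, so no change of architecture can avoid it. It shows that losses from successive levels really do multiply. The proof builds a recursive secret sharing scheme into a graph, and then applies the Fourier method of Khot and Naor [2006].

The upper bound shows that this multiplication stops: the constant $C$ is absolute. For features from a fixed finite alphabet, a bound of this kind follows from the embedding theorem of Bourgain [1985]. With real features there are infinitely many inputs, at arbitrarily small distances. We handle them by covering the input space with cones on which the TMD is exactly a weighted $\ell_1$ distance. This is an existence result: the output dimension is polynomial, but we give no polynomial bound on the size of the readout.

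**Paper Structure.** Section 2 contains the definitions. Section 3 proves the lower bound and Section 4 the upper bound, with three technical arguments deferred to the appendix. Section 5 discusses what remains open.

## 2 Problem Statement

A *featured graph* is a pair $G=(A,x)$, where $A$ is a simple undirected graph on nodes $1,\dots,n$ and $x_1,\dots,x_n\in\mathbb R^d$. For $N\ge2$, we write $\mathcal G_N(\Omega)$ for the set of featured graphs of size at most $N$ with features in $\Omega\subseteq\mathbb R^d$. The neighborhood of a node $u$ is $\mathcal N(u)$. We also use a *dummy node* $0$, which has feature $0$ and no neighbors.

Given two sets of nodes and a cost $\tau$, let $\mathrm{OT}_\tau$ be the least total cost of a bijection between them, after padding the smaller set with dummies. Fix a depth $T$ and *level weights* $\lambda_0,\dots,\lambda_T>0$. For $G=(A,x)$ and $H=(B,y)$, define

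$$\tau_T(u,v)=\lambda_T\|x_u-y_v\|,\qquad \tau_l(u,v)=\lambda_l\|x_u-y_v\|+\mathrm{OT}_{\tau_{l+1}}\big(\mathcal N(u),\mathcal N(v)\big)\quad(l<T). \tag{1}$$

The *Tree Mover's Distance* is $\rho(G,H)=\mathrm{OT}_{\tau_0}(V(A),V(B))$. Our $\lambda_l$ are the running products of the weights of Chuang and Jegelka. Features carry the Euclidean norm unless stated otherwise.

For any feature norm, $\rho$ is a pseudometric [Chuang and Jegelka, 2022]. Indeed, if $\tau$ is a pseudometric, then extra dummies on both sides do not change $\mathrm{OT}_\tau$, so one can pad three sets to a common size and compose bijections.

We will use an unrolled form of (1). Choose one bijection for the node sets and one for each triple $(l,u,v)$. These choices match every walk in either graph to a walk of the same length in the other, or to a dummy. Consequently

$$\rho(G,H)=\min_{\pi\in\Pi(A,B)}\ \sum_{u,v\ge0}\pi_{uv}\|x_u-y_v\|. \tag{2}$$

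Here $\Pi(A,B)$ is a set of at most $(N!)^{1+T(N+1)^2}$ nonnegative matrices, which we call *plans*. It does not depend on the features, their dimension, or their norm. In every plan, the row of a node $u\ne0$ sums to

$$w^A_u=\sum_{l=0}^T\lambda_l\cdot\#\{\text{walks in $A$ with $l$ steps that end at }u\},$$

and the column of $v\neq0$ sums to $w^B_v$. When $A=B$, the identity bijections give the diagonal plan, so

$$\rho\big((A,x),(A,y)\big)\le\sum_uw_u^A\|x_u-y_u\|. \tag{3}$$

A map $\Phi$ from featured graphs to a normed space has *distortion* at most $\beta/\alpha$ if $\alpha>0$ and

$$\alpha\,\rho(G,H)\le\|\Phi(G)-\Phi(H)\|\le\beta\,\rho(G,H)\qquad\text{for all }G,H. \tag{4}$$

We call $\Phi$ *continuous piecewise linear* (CPwL) if, for each $A$, the map $x\mapsto\Phi(A,x)$ is continuous and has finitely many affine pieces.

An MPNN repeatedly updates each node from its own vector and an aggregate of its neighbors' vectors, and then pools all nodes into a vector $F(G)$. A *readout* is a network applied to $F(G)$. We call $F$ *separating* if $F(G)=F(H)$ implies $\rho(G,H)=0$.

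Separating CPwL networks with $T$ rounds exist. One can update by concatenation, and aggregate and pool with an injective sorting embedding [Balan et al., 2022], padding each multiset with zeros and appending its cardinality. The Weisfeiler–Leman-equivalent networks of Sverdlov et al. [2024] are also separating and CPwL.

## 3 Nearly linear distortion is unavoidable

Our first main result is the following.

**Theorem 3.1.** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. Let $\Omega\subseteq\mathbb R^d$ contain a line segment, let $T\ge\log_2N$, and suppose that $\lambda_{l+1}\ge\lambda_l/2$ for all $l<T$. Then every map from $\mathcal G_N(\Omega)$ to $\ell_1$ or $\ell_2$ has distortion at least $c_\varepsilon N^{1-\varepsilon}$. For large $N$, this already holds for the inputs on one regular graph, whose degree depends only on $\varepsilon$.*

For intuition, consider one level of the secret sharing scheme of Shamir [1979]. A polynomial $f$ of degree at most $s$ over a finite field has secret $f(0)$ and shares $f(1),\dots,f(2s)$. Changing the secret changes at least half of the shares, so a transport metric notices the change. However, any linear function of the shares that reveals the secret involves more than $s$ of them, so it is very sensitive to noise. When the scheme is iterated, each level multiplies this sensitivity by about $s$, while the transport distance loses only an absolute constant.

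We now build this scheme into a graph. The gadgets resemble those of Cai, Fürer and Immerman [1992], with polynomials in place of parities. The underlying concatenated code is familiar from fault-tolerant computation [Aharonov and Ben-Or, 1997].

**States.** Fix integers $s,L\ge1$, put $b=2s$, and choose a prime $q>b$. Consider the complete $b$-ary tree whose vertices are the words $a$ over $\{1,\dots,b\}$ of length $|a|\le L$. Its root is the empty word $\varnothing$. There are two kinds of *states*:

- a *value state* $(a,z)$ for every word $a$ and $z\in\mathbb F_q$, of height $2(L-|a|)$;
- a *polynomial state* $(a,f)$ for every $|a|<L$ and every polynomial $f$ over $\mathbb F_q$ of degree at most $s$, of height $2(L-|a|)-1$.

The state $(a,f)$ is adjacent to $(a,f(0))$ above it, and to $(ai,f(i))$ for $i=1,\dots,b$ below it. There are no other adjacencies. Thus a value state has $q^s$ upper neighbors unless its height is $2L$, and $q^s$ lower neighbors unless its height is $0$.

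**The graph.** Put $\Delta=bq^s$ and $\nu=4\Delta b^Lq^{s+1}$. For each height $0,\dots,2L$, take $\nu$ nodes and divide them equally among the states of that height. Each state receives a multiple of $4\Delta$ nodes.

Join adjacent states by biregular bipartite graphs, so that each node has $\Delta$ neighbors spread equally over the upper neighbors of its state, and $\Delta$ spread equally over the lower ones, whenever these exist. This is possible. If two consecutive heights contain $K$ adjacent pairs of states, then both sides of each pair require $\nu\Delta/K$ edges, and the required degrees are smaller than the sizes of the states.

Finally, put a $\Delta$-regular graph inside each state, or a $2\Delta$-regular graph at heights $0$ and $2L$. The result is a $3\Delta$-regular graph $A$ on $(2L+1)\nu$ nodes.

**The features.** Call the root and the $b^L$ leaves of the tree *terminals*, and number them by $\iota(a)\in\{1,\dots,b^L+1\}$. Let $\theta=(\theta_a)$ be a vector over $\mathbb F_q$ indexed by the terminals. In the featured graph $G_\theta$, the nodes of a state $(a,z)$ with $a$ terminal have feature

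$$\iota(a)\,q+\big((z+\theta_a)\bmod q\big),$$

and all other nodes have feature $1$.

All these inputs share the regular graph $A$, so no dummies occur in (1). An affine change of the features therefore only rescales the distances, and moves the family into any given segment of $\Omega$.

A *sharing* is a choice of values $z_a$ for all words, and of polynomials $f_a$ of degree at most $s$ for $|a|<L$, such that $f_a(0)=z_a$ and $f_a(i)=z_{ai}$. Let $\mathcal C$ be the linear space of restrictions of sharings to the terminals.

**Lemma 3.2.** *If $c\in\mathcal C$, then $\rho(G_{\theta+c},G_\theta)=0$. If $\xi\in\mathcal C^\perp$ and $\xi_\varnothing\ne0$, then $\xi$ is nonzero on at least $(s+1)^L$ leaves.*

*Proof.* A sharing that restricts to $c$ defines a permutation of the states,

$$(a,z)\mapsto(a,z+z_a),\qquad(a,f)\mapsto(a,f+f_a).$$

It preserves heights and adjacency, and carries the features of $G_{\theta+c}$ to those of $G_\theta$. By downward induction in (1), every $\tau_l$ vanishes between nodes of corresponding states. These states have equal sizes, so the distance is zero.

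For the second claim, it suffices to show that for any set $U$ of fewer than $(s+1)^L$ leaves, some sharing has $z_\varnothing=1$ and vanishes on $U$. We use induction on $L$, the case $L=0$ being trivial. At most $s$ children of the root have $(s+1)^{L-1}$ or more leaves of $U$ in their subtrees. Choose $f_\varnothing$ with $f_\varnothing(0)=1$ that vanishes at these children, and use the zero sharing below them. Below every other child $i$, use $f_\varnothing(i)$ times the sharing given by induction. ∎

Next we show that a change of the root coordinate is expensive.

**Lemma 3.3.** *If $T\ge2L$, and $\theta,\theta'$ differ exactly at the root, then*

$$\rho(G_\theta,G_{\theta'})\ge36^{-L}\,\nu\lambda_T(3\Delta)^T.$$

*Proof.* For a node of $G_\theta$ and a node of $G_{\theta'}$, let $e_0$ be the distance between their features. Let $e_{t+1}$ be the least *average* of $e_t$ over a bijection between their neighborhoods. These numbers depend only on the states $u,v$ of the two nodes. By induction in (1),

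$$\tau_{T-t}\ge\lambda_T(3\Delta)^t\,e_t. \tag{5}$$

*Claim 1. If $u$ has height $t$ and $v\ne u$, then $e_t(u,v)\ge6^{-t}$.*

For $t=0$, the feature of $u$ in $G_\theta$ occurs in $G_{\theta'}$ only at $u$, and all features are integers. Let $t\ge1$. At most half of the lower neighbors of $u$ are equal or adjacent to $v$. To verify this, only three heights of $v$ need to be considered.

- *Height $t$.* Distinct value states have no common lower neighbor. Distinct polynomial states have at most $s=b/2$.
- *Height $t-1$.* Only $v$ itself can count, and $u$ has at least two lower neighbors.
- *Height $t-2$.* If $u=(a,z)$, then adjacency to $v$ is either impossible or prescribes one value $f(i)$. This leaves a fraction $1/q$ of the polynomials with $f(0)=z$. If $u$ is a polynomial state, then so is $v$, and $v$ has only one upper neighbor.

Hence every bijection matches at least $\Delta/2$ of the $3\Delta$ neighbors from a state of height $t-1$ to a different state. The claim follows by induction.

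Now let $u$ have height $2L$. Let $u^*$ be the state whose feature in $G_{\theta'}$ equals the feature of $u$ in $G_\theta$. It also has height $2L$, and $u^*\ne u$.

*Claim 2. If $v\ne u^*$, then $e_t(u,v)\ge3^{-t}$ for all $t$.*

This is clear for $t=0$. A node of $u$ has $2\Delta$ neighbors in $u$, while a node of $v$ has at most $\Delta$ neighbors in $u^*$. So at least $\Delta$ neighbors in $u$ are matched outside $u^*$, and induction applies.

Every state $v$ is covered by at least one of the two claims. Thus $e_{2L}(u,v)\ge36^{-L}$ for all $v$.

Finally, unroll the first $T-2L$ steps of (1). This bounds $\rho$ from below by the sum of $\tau_{T-2L}$ over the endpoints of matched walks with $T-2L$ steps. By regularity, exactly $\nu(3\Delta)^{T-2L}$ such walks in $G_\theta$ end at height $2L$. Applying (5) to them proves the lemma. ∎

*Proof of Theorem 3.1.* Assume for now that $T\ge2L$, and let $\Phi$ satisfy (4). The square root of the $\ell_1$ or $\ell_2$ metric embeds isometrically in Hilbert space [Schoenberg, 1938]. So there is a Hilbert-valued function $g$ with

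$$\|g(\theta)-g(\theta')\|^2=\|\Phi(G_\theta)-\Phi(G_{\theta'})\|.$$

By Lemma 3.2, $g$ is invariant under translation by $\mathcal C$. Its Fourier transform is therefore supported on $\mathcal C^\perp$.

Let $\theta$ be uniform, and obtain $\theta^a$ by resampling the coordinate $a$. Parseval's identity gives

$$\mathbb E\|g(\theta)-g(\theta^a)\|^2=2\sum_{\xi:\,\xi_a\ne0}\|\hat g(\xi)\|^2 .$$

By Lemma 3.2, each frequency that contributes for the root contributes for at least $(s+1)^L$ leaves. Together with (4), this gives

$$(s+1)^L\,\alpha\;\mathbb E\,\rho(G_\theta,G_{\theta^\varnothing})\le\beta\sum_{a\text{ leaf}}\mathbb E\,\rho(G_\theta,G_{\theta^a}). \tag{6}$$

Put $W=\nu\lambda_T(3\Delta)^T$. Resampling changes the root with probability at least $1/2$. By Lemma 3.3, the expectation on the left is at least $36^{-L}W/2$.

Resampling a leaf changes $\nu/b^L$ features, each by less than $q$. The assumption on the level weights gives $w^A_u=\sum_l\lambda_l(3\Delta)^l\le2\lambda_T(3\Delta)^T$. By (3), the sum on the right of (6) is at most $2qW$. We conclude that

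$$\frac\beta\alpha\ \ge\ \frac1{4q}\Big(\frac{s+1}{36}\Big)^L. \tag{7}$$

It remains to choose the parameters. We may assume $\varepsilon<1$. Fix $s\ge2$ with $(s+1)/36\ge b^{1-\varepsilon/2}$, and fix $q$. The size of $A$ is $C_s(2L+1)b^L$ for a constant $C_s\ge1$. For large $N$, take the largest $L$ for which this is at most $N$.

Since $b\ge4$, we have $2L\le\log_2N\le T$. By maximality, $b^L=\Omega_s(N/\log N)$. Hence the right side of (7) is at least $c_\varepsilon N^{1-\varepsilon}$. Small $N$ are covered by decreasing $c_\varepsilon$. ∎

### 3.1 Growth with the depth

Take $s=71$ and $L=\lfloor T/2\rfloor$ in (7). This gives graphs of bounded degree and size $2^{O(T)}$ on which every embedding into $\ell_1$ has distortion $\Omega(2^{T/2})$. So an exponential loss in the depth is unavoidable when the graphs are large enough. We next show that for a fixed size, the loss is bounded uniformly in the depth.

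## 4 Nearly linear distortion at every depth

Our second main result makes no assumption on the level weights.

**Theorem 4.1.** *There is an absolute constant $C$ such that the following holds for all $N,T,d$, all level weights, and $p\in\{1,2\}$.*

1. *There is a CPwL map $\Phi:\mathcal G_N(\mathbb R^d)\to(\mathbb R^m,\|\cdot\|_p)$ with distortion at most $CN\log^2N$, where $m$ is polynomial in $N,T,d$.*
2. *For every separating CPwL network $F$ and every cube $\Omega\subset\mathbb R^d$, there is a ReLU network $\Psi$ with $\Phi=\Psi\circ F$ on $\mathcal G_N(\Omega)$.*

The main step concerns features in $\mathbb R^k$ with the $\ell_1$ norm. We denote the corresponding TMD by $\rho_1$.

**Proposition 4.2.** *The space $(\mathcal G_N(\mathbb R^k),\rho_1)$ embeds in a finite-dimensional Euclidean space with distortion $O(kN\log N)$.*

We construct the embedding explicitly. A *cell* is specified by a graph $A$ on $n$ nodes and, for each coordinate $j\le k$, a linear order on $\{0,1,\dots,n\}$. It consists of all $(A,x)$ for which the numbers $x_{0j}=0,x_{1j},\dots,x_{nj}$ are nondecreasing along that order, for every $j$. The cells are nonempty and cover $\mathcal G_N(\mathbb R^k)$. Their number $M$ does not depend on $T$, and

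$$M\le N^{2N+1}\big((N+1)!\big)^k,\qquad\text{so}\qquad\log M=O(kN\log N).$$

Split each coordinate into its positive and negative parts. This gives $2k$ nonnegative *channels* $x_u^c$, with $\|x_u-y_v\|_1=\sum_c|x^c_u-y^c_v|$.

For $G=(A,x)$ and a channel $c$, list the nodes in nonincreasing order of $x^c_u$. Give them consecutive half-open intervals of lengths $w^A_u$, starting from $0$. We call these intervals *bins*. The quantile function $Q_{G,c}:[0,\infty)\to\mathbb R$ equals $x_u^c$ on the bin of $u$, and $0$ after the last bin. Within one cell the same list works for all features, so each cell has a fixed set of at most $2kN$ bins.

**Lemma 4.3.** *For all $G,H$,*

$$\sum_c\|Q_{G,c}-Q_{H,c}\|_{L_1}\le\rho_1(G,H),$$

*with equality if $G$ and $H$ lie in a common cell.*

*Proof.* Let $G=(A,x)$ and $H=(B,y)$, and let $\pi$ be a plan. Compute the area between the two monotone functions by horizontal slices. The marginals of $\pi$ are $w^A$ and $w^B$, and dummies have value $0$, so

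$$\|Q_{G,c}-Q_{H,c}\|_{L_1}=\int_0^\infty\Big|\sum_{u,v}\pi_{uv}\big(\mathbf 1[x_u^c>t]-\mathbf 1[y_v^c>t]\big)\Big|\,dt\le\sum_{u,v}\pi_{uv}|x^c_u-y^c_v|.$$

Summing over $c$ and using (2) proves the inequality. In a common cell, its left side equals $\sum_uw^A_u\|x_u-y_u\|_1$, which is at least $\rho_1(G,H)$ by (3). ∎

On a single cell, the integrals of $Q_{G,c}$ over the bins therefore give a good embedding. Different cells have different bins, and using all of them at once could make the Lipschitz constant exponentially large. The next lemma provides substitutes with small overlap. It is proved in Appendix A.1.

**Lemma 4.4.** *Let $E\subset[0,\infty)$ be finite, with $|E|\ge2$. There is a finite family $\mathcal I$ of intervals such that*

- *every point lies in at most $h=1+\log_2|E|$ members of $\mathcal I$;*
- *every interval $[e,e')$ with $e<e'$ in $E$ contains a member of $\mathcal I$ of length at least $(e'-e)/8$.*

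Apply the lemma to the set $E$ of endpoints of all bins of all cells. Then $|E|\le2k(N+1)M$, so $h=O(kN\log N)$. The embedding has two components.

**Quantile component.** Define

$$\Phi_1(G)=\frac1{\sqrt h}\Big(\int_IQ_{G,c}\Big)_{I\in\mathcal I,\ c}.$$

**Distance component.** This is Bourgain's construction [Bourgain, 1985; Linial et al., 1995], with cells in place of points. Put $J=\lceil\log_2M\rceil+1$. Choose $j$ uniformly from $\{1,\dots,J\}$, and form a set $S$ by keeping each cell independently with probability $2^{-j}$. Let

$$d_S(G)=\min_{P\in S}\rho_1(G,P),$$

with $d_S=0$ if $S$ is empty. Define $\Phi_2(G)=\big(\sqrt{\Pr[S]}\;d_S(G)\big)_S$.

*Proof of Proposition 4.2.* We show that $(\Phi_1,\Phi_2)$ has the required distortion. Fix $G,H$, and put $r=\rho_1(G,H)$ and $g_c=Q_{G,c}-Q_{H,c}$.

For the upper bound, Lemmas 4.3 and 4.4 give

$$\sum_{I,c}\Big(\int_Ig_c\Big)^2\le r\sum_{I,c}\int_I|g_c|\le hr^2 .$$

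So $\Phi_1$ is $1$-Lipschitz. Each $d_S$ is $1$-Lipschitz, and hence so is $\Phi_2$.

For the lower bound, assume $r>0$ and put $\delta=r/36$.

*Case 1: some cell $P$ is at distance less than $\delta$ from both $G$ and $H$.* Choose $G',H'\in P$ within $\delta$ of $G,H$ respectively, and put $g'_c=Q_{G',c}-Q_{H',c}$. In each bin of $P$, choose an interval provided by Lemma 4.4. This selects at most $2kN$ pairs $(I,c)$, and the intervals selected for any one channel are disjoint.

The functions $g_c'$ are constant on bins. Summing over the selected pairs and using both parts of Lemma 4.3,

$$\sum\Big|\int_Ig_c\Big|\ \ge\ \sum\Big|\int_Ig'_c\Big|-2\delta\ \ge\ \frac{\rho_1(G',H')}8-2\delta\ \ge\ \frac{r-2\delta}8-2\delta=\frac r{16}.$$

By Cauchy–Schwarz,

$$\|\Phi_1(G)-\Phi_1(H)\|_2\ge\frac r{16\sqrt{2kNh}}. \tag{8}$$

*Case 2: there is no such cell.* For $0\le j\le J$, let $r'_j$ be the least radius such that each of $G,H$ has at least $2^j$ cells within that distance. Set $r_j'=\infty$ if $2^j>M$, and put $r_j=\min(r'_j,\delta)$. Then $r_0=0$ and $r_J=\delta$.

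Suppose that $r_j>r_{j-1}$. One of the two graphs, say $G$, has fewer than $2^j$ cells at distance less than $r_j$. Since $r_{j-1}<\delta$, the graph $H$ has at least $2^{j-1}$ cells at distance at most $r_{j-1}$. These two families of cells are disjoint by the assumption of this case. Given $j$, the set $S$ misses the first family and meets the second with probability at least

$$(1-2^{-j})^{2^j}\Big(1-(1-2^{-j})^{2^{j-1}}\Big)\ge\tfrac14\big(1-e^{-1/2}\big)>\tfrac1{12}.$$

On that event, $|d_S(G)-d_S(H)|\ge r_j-r_{j-1}$. Averaging over $j$ gives

$$\|\Phi_2(G)-\Phi_2(H)\|_2\ge\mathbb E\,|d_S(G)-d_S(H)|\ge\frac{\delta}{12J}=\frac r{432J}. \tag{9}$$

The denominators in (8) and (9) are both $O(kN\log N)$. ∎

We now remove the dependence on the feature dimension by random projection, in the manner of Johnson and Lindenstrauss [1984].

*Proof of Theorem 4.1.* Let $k=\lceil128\ln(2(N+1)^2)\rceil$, and let $R$ be a uniformly random $k\times d$ matrix with entries $\pm1/k$. Write $RG$ for the result of applying $R$ to every feature of $G$.

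For $z\in\mathbb R^d$, Minkowski's inequality gives $(\mathbb E\|Rz\|_1^2)^{1/2}\le\|z\|_2$. Fix an optimal plan for $\rho(G,H)$ in (2). A second application of Minkowski's inequality gives

$$\mathbb E\,\rho_1(RG,RH)^2\le\rho(G,H)^2.$$

For a vector $\sigma$ of random signs, $\mathbb E\langle\sigma,z\rangle^4\le3\|z\|_2^4$. By the Paley–Zygmund inequality, $|\langle\sigma,z\rangle|\ge\|z\|_2/2$ with probability at least $3/16$. By Hoeffding's inequality, this holds for at least $k/8$ rows of $kR$, except with probability $e^{-k/128}$. In that case $\|Rz\|_1\ge\|z\|_2/16$.

With probability at least $1/2$, the last inequality holds for all of the at most $(N+1)^2$ vectors $x_u-y_v$. Then (2) gives $\rho_1(RG,RH)\ge\rho(G,H)/16$. Therefore

$$\mathbb E\,\rho_1(RG,RH)^2\ge\rho(G,H)^2/512.$$

Concatenate the embeddings over all $2^{kd}$ matrices:

$$\widetilde\Phi(G)=2^{-kd/2}\big(\Phi_1(RG),\Phi_2(RG)\big)_R .$$

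By Proposition 4.2 and the two moment bounds, $\widetilde\Phi$ has Euclidean distortion $O(kN\log N)=O(N\log^2N)$.

Appendix A.2 shows that $\widetilde\Phi$ is CPwL, and that a linear map reduces it to polynomial dimension, in either output norm, at the cost of a constant factor. This proves the first part. The second part is proved in Appendix A.3. ∎

### 4.1 Dependence on the metric

The proof of Proposition 4.2 uses only the triangle inequality, the marginals of the plans, and the diagonal plan. It is unchanged if every plan also carries a nonnegative cost that is independent of the features and vanishes for the diagonal plan.

The doubly stochastic metric, in the version for featured graphs defined by Sverdlov et al. [2024], has this form with $\ell_1$ features. It therefore also has Euclidean distortion $O(dN\log N)$.

## 5 Conclusion, limitations and future work

We determined the exponent of the optimal distortion of deep message passing embeddings with respect to the Tree Mover's Distance. At logarithmic depth, no embedding into $\ell_1$ or $\ell_2$ does substantially better than linear in the size of the graph. At any depth, a piecewise linear MPNN can come within a factor $O(\log^2N)$ of linear.

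The main limitation is computational. Our embedding involves distances to exponentially many cells, and we do not know whether a network of polynomial size achieves polynomial distortion at every depth. In particular, Theorem 4.1 does not bound the distortion of an existing architecture with random or trained parameters.

Three finer questions also remain. We have not determined the optimal distortion for $T<\log_2N$. There is a subpolynomial gap between our two bounds. Finally, if dense graphs are measured by their number of nodes $n$ rather than their size, our results place the exponent of $n$ between $1$ and $2$ without identifying it.

## A Technical Appendix

### A.1 Proof of Lemma 4.4

We use the light edges of Sleator and Tarjan [1983] in the tree of half-open dyadic intervals of $[0,\infty)$. Call a dyadic interval *light* if its parent meets $E$ and it contains at most half of the parent's points of $E$.

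Follow the dyadic intervals containing a given point, from large to small. The number of points of $E$ at least halves at each light interval, and no further light interval occurs once this number is zero. Hence the point lies in at most $1+\log_2|E|$ light intervals.

Now let $e<e'$ be in $E$. The interval $[e,e')$ contains a dyadic interval $I$ of length at least $(e'-e)/4$. If $I$ meets $E$, then one of its halves is light and has the required length. Otherwise, let $I'$ be the largest dyadic interval that contains $I$ and misses $E$. It is light. It meets $[e,e')$ and contains neither endpoint, so it lies inside $[e,e')$.

Let $\mathcal I$ consist of one such light interval for each pair $e<e'$. ∎

### A.2 Piecewise linearity and output dimension

The map $\Phi_1$ is linear on each cell, because the bins are fixed there. To treat $\Phi_2$, fix cells $P'$ and $P$, over graphs $A$ and $B$ respectively. We claim that on $P'$, the function $G\mapsto\rho_1(G,P)$ is a minimum of at most $|\Pi(A,B)|\,(N+1)^{kN}$ linear functions.

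Fix $(A,x)\in P'$, a plan $\pi$, and $(B,y)\in P$. For each coordinate $j$, first clip the numbers $y_{vj}$ to the range of $x_{0j},\dots,x_{nj}$. This does not increase the cost of the plan. Next, in each gap between consecutive values $x_{uj}$, choose a uniform random threshold. Round every $y_{vj}$ in the gap up if it exceeds the threshold, and down otherwise.

Both operations are monotone and fix $0$, so the result stays in $P$. Each $|x_{uj}-y_{vj}|$ is affine in $y_{vj}$ on a gap, so rounding preserves the expected cost. It therefore suffices to minimize over features of the form

$$y_{vj}=x_{\phi_j(v),j},$$

where $\phi_j(0)=0$ and $\phi_j$ is nondecreasing from the $j$-th order of $P$ to the $j$-th order of $P'$. To handle ties, use one fixed index for each distinct value, and the index $0$ for the value $0$.

Every such choice of $(\phi_j)$ gives a point of $P$ for all $(A,x)\in P'$, and the cost of $\pi$ is then linear on $P'$. This proves the claim.

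Now fix $A$, and consider the following hyperplanes in its feature space $\mathbb R^{nd}$. For every matrix $R$, take the pullbacks under $R$ of the walls of all cells, and of the zero sets of all differences of the linear functions just described. Discard equations that vanish identically. There are $K\le\exp(\mathrm{poly}(N,T,d))$ hyperplanes, and they cut out at most $(K+1)^{Nd}$ regions.

On each region $\widetilde\Phi$ is linear. It is continuous in the features by (3) and its Lipschitz bound. Thus it is CPwL.

It follows that all differences $\widetilde\Phi(G)-\widetilde\Phi(H)$ lie in a union of $K'\le\exp(\mathrm{poly}(N,T,d))$ linear subspaces, each of dimension at most $2Nd$. With positive probability, a scaled Gaussian matrix with $O(Nd+\log K')$ rows preserves Euclidean norms within a factor $2$ on all of these subspaces [Sarlós, 2006]. Composing $\widetilde\Phi$ with such a matrix gives $\Phi$ for $p=2$.

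For $p=1$, compose further with a linear embedding of $\ell_2^m$ into $\ell_1^{O(m)}$ of distortion $2$ [Figiel et al., 1977]. ∎

### A.3 Realization by a readout

Cover $\mathcal G_N(\Omega)$ by finitely many compact polytopes $X_i$, each within the feature space of one graph, on which both $F$ and $\Phi$ are affine. Since $F$ is separating, $F(G)=F(H)$ implies $\Phi(G)=\Phi(H)$. Hence $\Phi=\psi\circ F$ for a well-defined function $\psi$ on $Z=\bigcup_iF(X_i)$, and $\psi$ is affine on each polytope $F(X_i)$.

Take a cube containing $Z$ in its interior, and triangulate it so that every $F(X_i)$ is a subcomplex. Give the vertices in $Z$ their values under $\psi$, and all other vertices the value $0$. Interpolate affinely on each simplex, and extend by $0$ outside the cube.

The result is a CPwL function on the whole space that agrees with $\psi$ on $Z$. Every CPwL function is computed exactly by a ReLU network [Arora et al., 2018], and this network is the required readout $\Psi$. ∎
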